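\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{{\bm{a}}}
\newcommand{\bb}{{\bm{b}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{The Price of Information Asymmetry in Multi-Agent Bandits: A Phase Transition at Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In a fully asymmetric multi-agent bandit, each player controls one coordinate of a joint arm, sees only a private noisy reward, and cannot communicate. We determine, up to logarithmic factors, how much this can cost over all stochastic reward structures. When the noise has a bounded moment of order $1+\varepsilon\le2$, any single-agent algorithm can be turned into a protocol for $M$ players who share only a random seed. Apart from an additive term of the size of a two-armed problem, the regret grows by a factor $\mathrm{polylog}(MT)$, for every mean function and every action space. For every higher moment this is false, and we find the exact worst-case exponent. Under sub-Gaussian noise, a single-agent rate $T^\beta$ with $\frac12\le\beta<1$ becomes at worst $T^{(2\beta+1)/3}$, and a two-player problem attains this rate. In particular, $\sqrt T$ can become $T^{2/3}$.
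\end{abstract}

\section{Introduction}

A multi-armed bandit learner chooses actions in sequence and learns their values only from the rewards they produce~\cite{robbins}. When the actions are the joint choices of several agents, their number is exponential in the size of the team. Learning is then practical only if the rewards have structure, such as linearity, smoothness or a decomposition into local terms. Single-agent algorithms exist for many such structures. They all assume that one learner sees the data and decides what to try next.

Information-asymmetric bandits, introduced in~\cite{chang21}, drop this assumption. In the terminology of~\cite{feng}, the players may share a reward while their actions are hidden (Problem~A), see the actions while their rewards are private (Problem~B), or have neither in common (Problem~C). These models have been studied one setting at a time, including finite arm sets~\cite{chang21,chang23}, metric spaces~\cite{karthik,parada} and top-arm identification~\cite{xu}. Problem~C is the difficult case, because players who react to different data stop agreeing on which joint arm is being played. The usual remedy is to fix the exploration schedule in advance.

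For heavy-tailed rewards, single-agent algorithms are known for finite arm sets~\cite{bubeck}, linear rewards~\cite{shao,tajdini} and Lipschitz rewards~\cite{lu}. Feng, Parada, Jiang, Yi and Chang~\cite{feng} combined heavy tails with information asymmetry. For Problem~C with $K$ actions per player they obtain regret $O(K^M\log^2T)$, with an additive term that is exponential in a power of the inverse smallest gap. They ask whether the loss in Problem~C is necessary, and propose linear and factored rewards as a way to avoid the factor $K^M$.

Behind these questions lies a general one. Over \emph{all} reward structures, how much more regret can a fully asymmetric team be forced to incur than a single agent?

\textbf{Our contributions.} We answer this question up to logarithmic factors (Table~\ref{tab:summary}). Theorem~\ref{thm:upper} converts an arbitrary single-agent algorithm into a protocol for Problem~C. For $\varepsilon\le1$ the overhead is polylogarithmic in both the horizon and the number of players, and is independent of the action space. Gap-dependent and minimax guarantees both transfer. For $\varepsilon>1$ the overhead is polynomial in $T$, and Theorem~\ref{thm:lower} shows that its exponent cannot be improved. Moments beyond the second can therefore help a single agent more than they help a team. We know of no earlier reduction for arbitrary reward structures in this model, and of no earlier polynomial separation in $T$ between Problems~A and~C for stochastic bandits.

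Several ingredients are borrowed. Consensus through a common random threshold goes back to Rabin~\cite{rabin}, and signaling through rewards is common in collision models~\cite{survey}. Randomized telescoping estimators are due to McLeish~\cite{mcleish} and Rhee and Glynn~\cite{rhee}. Rounding with a shared offset is used in replicable learning~\cite{impagliazzo} and, for Problem~C, in~\cite{parada}. Our hard instance adapts the approximate-string problems of query complexity~\cite{glss,bendavid}, and its analysis is related in spirit to limits on extracting common randomness~\cite{bogdanov}. What we add is a consensus procedure whose regret is paid for by the simulated algorithm, a simulation that works before any means of signaling has been found, and the matching lower bound for teams.

\begin{table}[t]
\caption{Worst-case regret in Problem~C, up to logarithms, for a class with single-agent regret $T^\beta$. The noise has a bounded moment of order $1+\varepsilon$.}
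\label{tab:summary}
\centering
\begin{tabular}{lccc}
\toprule
& $0<\varepsilon\le1$ & $1<\varepsilon<\infty$ & sub-Gaussian\\
\midrule
Range of $\beta$ & $[\frac1{1+\varepsilon},1)$ & $[\frac12,1)$ & $[\frac12,1)$\\[3pt]
Exponent $\omega$ & $0$ & $\frac{\varepsilon-1}{2\varepsilon}$ & $\frac12$\\[3pt]
Team regret & $T^\beta$ & $T^{\frac{\beta+\omega}{1+\omega}}$ & $T^{\frac{2\beta+1}{3}}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Structured bandits with moment bounds}

An instance assigns to each arm $\ba\in\mathcal A$ a reward law $\nu_\ba$ with mean $\mu_\ba\in[0,1]$. The set $\mathcal A$ may be any standard Borel space, and all maps are assumed measurable. Let $\Delta_\ba=\sup_{\ba'}\mu_{\ba'}-\mu_\ba$, and let $\Delta_{\min}$ be the infimum of the positive gaps. We ignore the trivial case in which all gaps vanish. The regret is $R_T=\E\sum_{t\le T}\Delta_{\ba(t)}$.

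For a known $p=1+\varepsilon\in(1,\infty]$, we assume that $X\sim\nu_\ba$ satisfies
\begin{equation}\label{eq:moment}
\begin{cases}
\E|X-\mu_\ba|^p\le1 & \text{if } p<\infty,\\
\E e^{\lambda(X-\mu_\ba)}\le e^{\lambda^2/2}\ \text{ for all }\lambda & \text{if } p=\infty.
\end{cases}
\end{equation}
A larger moment bound reduces to this one by rescaling. We use three exponents:
\begin{equation}\label{eq:exponents}
q=\frac p{p-1},\qquad r=\max\{q,2\},\qquad \omega=1-\frac qr,
\end{equation}
with $q=1$ when $p=\infty$. Thus $\omega=0$ exactly when $p\le2$. The letter $C$ denotes constants that depend only on $p$.

For a single-agent algorithm $\pi$, let $\overline R_n(\pi,\mu)$ be the supremum of its $n$-round regret over all instances that have mean function $\mu$ and satisfy~(\ref{eq:moment}). This is the quantity bounded by any regret analysis that uses only the means and~(\ref{eq:moment}). It is nondecreasing in $n$.

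\subsection{Multi-agent extension}

There are $M$ players, and $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_M$. In each round player $i$ chooses the coordinate $a_i$. The players know $M$, $p$ and the horizon $T\ge2$. As in~\cite{parada}, their prior agreement may include a random seed, which is independent of the instance. A \emph{shared} random variable is a fresh draw from this seed. Remark~\ref{rem:seed} shows that no general reduction exists without it.

\emph{Problem~A.} Everyone receives the same sample from $\nu_{\ba(t)}$, and actions are hidden. The players can run identical copies of any algorithm, so this is the single-agent problem on $\mathcal A$.

\emph{Problem~B.} Player $i$ receives its own independent sample $X^i_t\sim\nu_{\ba(t)}$ and sees $\ba(t)$.

\emph{Problem~C.} Player $i$ receives $X^i_t$ and nothing else.

A \emph{class} $\mathcal F$ is any set of mean functions. We write $R^{\rm A}_T(\mathcal F)$, $R^{\rm B}_T(\mathcal F)$ and $R^{\rm C}_T(\mathcal F)$ for the minimax regrets over instances that satisfy~(\ref{eq:moment}) and have $\mu\in\mathcal F$.

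\subsection{Robust block averages}

Let $L=30+\lceil4\log_2(MT)\rceil$. For an accuracy $\alpha\in(0,1]$, let $\phi_\alpha$ clip its argument to $[-B,B]$, where $B=(8/\alpha)^{r-1}$. An \emph{$\alpha$-block} consists of
\begin{equation}\label{eq:block}
m=m(\alpha)=\lceil7LB/\alpha\rceil\le CL\alpha^{-r}
\end{equation}
consecutive rounds. Note that $1/m\le\alpha$. A player's \emph{block average} is the average of its clipped rewards. Numbering the rounds from the start of the block, we call the block \emph{accurate} if
\[
\Big|\sum_{u\le t}\big(\phi_\alpha(X^i_u)-\mu_{\ba(u)}\big)\Big|\le m\alpha
\quad\text{for all } i \text{ and } t\le m .
\]

\begin{lemma}\label{lem:block}
Given any past, and however the joint arms in it are adaptively chosen, a block is accurate with probability at least $1-2^{-L}$.
\end{lemma}

\begin{proof}
Put $p'=\min\{p,2\}$. Then $\E|X|^{p'}\le4$ and $(r-1)(p'-1)=1$. Clipping changes a mean by at most $4B^{1-p'}=\alpha/2$, and $\E\phi_\alpha(X)^2\le4B^{2-p'}=B\alpha/2$.

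Freedman's inequality~\cite{freedman} states that a martingale started at $0$, with increments bounded by $H$ in absolute value and total conditional variance at most $V$, leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2V+2Hx/3))$. Apply it to each player's centered clipped rewards, with $H=2B$, $V=mB\alpha/2$ and $x=m\alpha/2$. The total failure probability is at most $2M\exp(-3m\alpha/(20B))\le2Me^{-L}\le2^{-L}$.
\end{proof}

\section{Agreement: Common Decisions, Private Rewards}\label{sec:agree}

Fix joint arms $\ba,\bb$ and a scale $\eta\in(0,1]$, and put $d=\mu_\ba-\mu_\bb$. Player $i$ needs to know only $a_i$, $b_i$ and $\eta$. The goal of this section is to give all players \emph{exactly the same} estimate of $d$. All blocks here have accuracy $\alpha=\eta/100$.

If $|d|$ is at least of order $\eta$, the players can vote by choosing between $a_i$ and $b_i$. Two difficulties arise. A split vote produces a mixture of the coordinates of $\ba$ and $\bb$ whose mean is arbitrary, and this mixture may be far worse than either arm. \texttt{Vote} (Algorithm~\ref{alg:vote}) handles the first by comparing the outcome with a shared random threshold. It handles the second by sending each player back to $b_i$ once its cumulative reward has moved far enough.

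Call an execution of a subroutine \emph{cheap} if the gaps of the arms played sum to at most $5(\Delta_\ba+\Delta_\bb)$ times its length.

\begin{algorithm}[t]
\caption{\texttt{Vote}$(\ba,\bb,\eta)$ for player $i$ with input bit $x_i$}\label{alg:vote}
\begin{algorithmic}[1]
\STATE Play $b_i$ for one block; let $c_i$ be the block average.
\FOR{$h=1,\dots,L$}
  \STATE $S_i\gets0$; $W_i\gets0$.
  \FOR{$t=1,\dots,m$}
    \STATE Play $a_i$ if $x_i=1$ and $W_i\le\eta$; otherwise play $b_i$.
    \STATE $S_i\gets S_i+(\phi_\alpha(X^i_t)-c_i)/m$.
    \STATE $W_i\gets\max\{W_i,|S_i|\}$.
  \ENDFOR
  \STATE Draw a shared $\theta$ uniformly from $[\eta/10,\,2\eta/5]$.
  \STATE $x_i\gets\one\{W_i>\theta\}$.
\ENDFOR
\STATE Return $x_i$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:vote}
Suppose that all inputs are $0$, or that $|d|\ge\eta/2$. With probability at least $1-(L+2)2^{-L}$, all players return the same bit, this bit is some player's input, and the call is cheap.
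\end{lemma}

\begin{proof}
By Lemma~\ref{lem:block}, all $L+1$ blocks are accurate except with probability $(L+1)2^{-L}$. Consider this event. Within a voting block define
\[
S(t)=\frac1m\sum_{u\le t}(\mu_{\ba(u)}-\mu_\bb),\qquad W=\max_{t\le m}|S(t)|.
\]
Every $S_i$ stays within $2\alpha$ of $S(t)$, so at the end of the block $|W_i-W|\le2\alpha$.

\emph{Step~1: Unanimity persists.} If all bits are $0$, then $W=0$ and $W_i\le2\alpha<\theta$. Suppose all bits are $1$ and $|d|\ge\eta/2$. If nobody switches to $b_i$, then $W=|d|$. Otherwise some $W_i$ exceeds $\eta$, so $W\ge\eta-2\alpha$. In both cases every $W_i\ge\eta/2-2\alpha>\theta$.

\emph{Step~2: Unanimity is reached.} The new bits can differ only if $|\theta-W|\le2\alpha$. Given everything before $\theta$ is drawn, this has probability at most $4\alpha/(0.3\eta)<1/2$. It therefore happens in all $L$ blocks with probability at most $2^{-L}$. Otherwise the outputs agree by Step~1. Unanimous inputs are preserved, and with split inputs either output is someone's input.

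\emph{Step~3: Cost.} If all inputs are $0$, only $\bb$ is played. Otherwise $|d|\ge\eta/2$. Once $|S(t)|>\eta+2\alpha$, every player has $W_i>\eta$, so $\bb$ is played for the rest of the block and $S$ stays constant. Its increments are at most $1/m\le\alpha$, so $|S(m)|\le2\eta\le4|d|$. The gaps in the block sum to $m\Delta_\bb-mS(m)$. Since $|d|\le\Delta_\ba+\Delta_\bb$, the call is cheap.
\end{proof}

No single player needs to have a detectable effect on the reward. This is why $M$ enters only through $L$.

We build two subroutines from \texttt{Vote}. Let $\lfloor z\rceil$ be the integer nearest to $z$, with ties rounded up.

\emph{\texttt{Round}$(\ba,\bb,\eta)$.} Player $i$ holds a real input $z_i$. It runs \texttt{Vote} on the parity of $\lfloor z_i\rceil$, and outputs the integer nearest to $z_i$ that has the returned parity.

\emph{\texttt{Compare}$(\ba,\bb,\eta)$.} The players play one block of $\ba$ and one of $\bb$, and player $i$ computes the difference $d_i$ of its block averages. It runs \texttt{Vote} on $\one\{|d_i|\ge3\eta/4\}$. If the result is $1$, it runs \texttt{Round} on $2d_i/\eta$ and outputs $\eta/2$ times the result. Otherwise it plays $b_i$ for the duration of a call to \texttt{Round} and outputs $0$.

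\begin{lemma}\label{lem:compare}
Both subroutines have a deterministic length of at most $CL^2\eta^{-r}$. Each statement below holds with probability at least $1-(2L+6)2^{-L}$.
\begin{enumerate}
\item[(i)] If $|d|\ge\eta/2$ and the inputs differ pairwise by less than $1/2$, then \texttt{Round} is cheap and all players output the same integer, equal to $\lfloor z_j\rceil$ for some $j$.
\item[(ii)] For any $\ba,\bb$, \texttt{Compare} is cheap and all players output the same $Q$, which satisfies
\begin{equation}\label{eq:compare}
|Q-d|\le\eta,\qquad Q\ne0\ \Longrightarrow\ |d|\ge\eta/2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The lengths follow from~(\ref{eq:block}). For (i), Lemma~\ref{lem:vote} shows that the returned parity is that of some $k=\lfloor z_j\rceil$. Every $i$ has $|z_i-k|<1$, so $k$ is the unique nearest integer of that parity.

For (ii), if the first two blocks are accurate then $|d_i-d|\le2\alpha$. An input $1$ to the first vote implies $|d|\ge\eta/2$, so Lemma~\ref{lem:vote} applies. If the result is $0$, some input was $0$, and hence $|d|<\eta$. If it is $1$, then $|d|\ge\eta/2$ and the numbers $2d_i/\eta$ differ by at most $0.08$. Part (i) then gives a common $Q$ with $|Q-d|\le\eta/4+2\alpha$. A union bound over two blocks and two votes completes the proof.
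\end{proof}

\section{Upper Bound: Any Algorithm, Any Structure}\label{sec:upper}

We now let every player run a copy of a single-agent algorithm $\pi$ on synthetic rewards produced by \texttt{Compare}. An estimate accurate enough for $\pi$ would be too expensive to compute at every step. The players therefore usually compute a coarse estimate, and occasionally add a fine correction with a large weight. The result is nearly unbiased but has rare large values. Condition~(\ref{eq:moment}) limits how rare the corrections may be, and this is the source of $\omega$.

The protocol runs in epochs. Each has a size $n$ and an \emph{incumbent} arm $\bb$. Let $s=1/(4\sqrt p)$ for finite $p$, and $s=1/4$ for $p=\infty$. In an epoch of size $n$, set
\[
J=\Big\lceil\frac{\log_2(nL)}r\Big\rceil,\qquad
\eta_j=\frac{s\,2^{-j}}{8(1+3J)}\quad(0\le j\le J).
\]
For $n\le T$ we have $J\le L$ and
\begin{equation}\label{eq:etaJ}
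\eta_J\le(s/8)(nL)^{-1/r}.
\end{equation}

\emph{One step.} Player $i$ holds a \emph{baseline} $\hat c_i$, which estimates $\mu_\bb$. It takes coordinate $i$ of the arm proposed by its copy of $\pi$. These coordinates form a joint arm $\ba$, even if the copies disagree. The players draw a shared depth $D\in\{0,\dots,J\}$ with $\Pr(D\ge j)=2^{-jq}$, and compute $Q_j=\texttt{Compare}(\ba,\bb,\eta_j)$ for $j=0,\dots,D$. With a shared standard Gaussian $\xi$, player $i$ gives its copy the reward
\begin{equation}\label{eq:feed}
\begin{split}
Y^i&=\hat c_i+Z+s\xi,\\
Z&=Q_0+\sum_{j=1}^D2^{jq}(Q_j-Q_{j-1}).
\end{split}
\end{equation}

The baselines remain an obstacle. To agree on them by \texttt{Round}, the players need two arms with different means, and finding such a pair may be the hardest part of the problem. \texttt{mSIM} (Algorithm~\ref{alg:sim}) therefore begins each epoch with a \emph{trial run}, in which the baselines agree only with constant probability. A nonzero $Q_j$ identifies a pair on which the players can vote, and they then restart with a common baseline. If no such pair appears, they keep the incumbent.

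\begin{algorithm}[t]
\caption{\texttt{mSIM}$(\pi)$, stopped after $T$ rounds}\label{alg:sim}
\begin{algorithmic}[1]
\STATE $N\gets\lceil T^{1/(1+\omega)}\rceil$; let $\bb$ be any agreed arm.
\FOR{$n=1,2,4,\dots,2^{\lfloor\log_2N\rfloor}$}
  \STATE Play $b_i$ for one $(\eta_J/100)$-block, with average $c_i$.
  \STATE Draw a shared $U$ uniformly from $[0,1]$.
  \STATE $z_i\gets c_i/\eta_J+U$; $\hat c_i\gets\eta_J(\lfloor z_i\rceil-U)$.
  \STATE \emph{Trial run:} start $\pi$ with fresh shared randomness. Perform up to $n$ steps, stopping after the first step in which some $Q_j\ne0$.
  \IF{there was such a step, with arm $\ba$ and least such $j$}
    \STATE $k\gets\texttt{Round}(\ba,\bb,\eta_j)$ on input $z_i$; $\hat c_i\gets\eta_J(k-U)$.
    \STATE \emph{Main run:} restart $\pi$ with fresh shared randomness and perform $n$ steps.
    \STATE $\bb\gets$ the arm of a shared uniformly random step of the main run.
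  \ENDIF
\ENDFOR
\STATE Play $b_i$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

For the analysis we let all epochs finish, even beyond round $T$, and we \emph{repair} failures as follows. After an inaccurate baseline block, set every $c_i=\mu_\bb$. If a call to \texttt{Compare} violates Lemma~\ref{lem:compare}, replace all its outputs by $d\,\one\{|d|\ge\eta/2\}$. If the call to \texttt{Round} in Algorithm~\ref{alg:sim} violates that lemma, replace all its outputs by $\lfloor z_1\rceil$. The real and repaired processes coincide until the first repair.

In the repaired process, the $Q_j$ are common and satisfy~(\ref{eq:compare}). The $z_i$ lie within $1/100$ of $\mu_\bb/\eta_J+U$. Hence the hypotheses of Lemma~\ref{lem:compare}(i) hold whenever Algorithm~\ref{alg:sim} calls \texttt{Round}, and every baseline satisfies $|\hat c_i-\mu_\bb|\le\eta_J$. The next two lemmas concern one epoch of the repaired process, conditionally on the past. Put
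\begin{equation}\label{eq:kappa}
\begin{split}
\Gamma&=13\,\overline R_N(\pi,\mu)+1,\\
\kappa&=\min\{N^{1-1/r},\,\Delta_{\min}^{1-r}\}\ \ge1,
\end{split}
\end{equation}
where $0^{1-r}=\infty$.

\begin{lemma}\label{lem:faithful}
Given any common baseline $\hat c$ with $|\hat c-\mu_\bb|\le\eta_J$, the arms $\ba_1,\dots,\ba_n$ of a fresh $n$-step run satisfy $\E\sum_{t\le n}\Delta_{\ba_t}\le\Gamma$.
\end{lemma}

\begin{proof}
All copies of $\pi$ stay identical. Each step uses new samples and new shared variables. So, with $\bb$ and $\hat c$ fixed, $\pi$ faces a stochastic bandit whose reward $Y_\ba$ at arm $\ba$ is given by~(\ref{eq:feed}).

\emph{Step~1: Bias and noise.} We may generate $Q_0,\dots,Q_J$ independently of $D$. The expectation of $Z$ then telescopes to $\E Q_J$, so the bias $\zeta_\ba=\E Y_\ba-\mu_\ba$ satisfies $|\zeta_\ba|\le2\eta_J$. Next, $|Q_j-Q_{j-1}|\le3\eta_j$ and $q(1-1/p)=1$. The $j$th correction in $Z$ therefore has $L^p$ norm at most $3\eta_j2^{jq}2^{-jq/p}=3\eta_0$. With $d=\mu_\ba-\mu_\bb$, this gives
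\begin{equation}\label{eq:Znorm}
\|Z-d\|_p\le(1+3J)\eta_0\le1/8 .
\end{equation}
For $p=\infty$ this bounds the essential supremum. For finite $p$ we also have $\|s\xi\|_p\le s\sqrt p=1/4$.

\emph{Step~2: Removing the bias for $p\le2$.} Here $r=q$, and Step~1 gives $\|Y_\ba-\mu_\ba\|_p\le1/2$. Let $\rho=1/(2n)$. Define an instance $\nu'$ whose reward at $\ba$ is $Y_\ba$ with probability $1-\rho$, and is $\mu_\ba-(1-\rho)\zeta_\ba/\rho$ otherwise. Its mean is exactly $\mu_\ba$. By~(\ref{eq:etaJ}), its centered $p$th moment is at most
\[
2^{-p}+\big(2\eta_J(2n)^{1/q}\big)^p\le1 .
\]
So $\pi$ has regret at most $\overline R_n(\pi,\mu)$ on $\nu'$. With probability $(1-\rho)^n\ge1/2$ the second alternative never occurs, and conditionally on this the run has the law of our run. Gaps are nonnegative, so $\E\sum_t\Delta_{\ba_t}\le2\overline R_n(\pi,\mu)$.

\emph{Step~3: Removing the bias for $p>2$.} Here $r=2$. Let $\nu'_\ba$ be the law of $Y_\ba-\zeta_\ba$. Its mean is $\mu_\ba$ and its noise is $Z-\E Z+s\xi$. By~(\ref{eq:Znorm}), and Hoeffding's lemma when $p=\infty$, it satisfies~(\ref{eq:moment}).

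Let $u_t=\zeta_{\ba_t}/s$, so that $\sum_tu_t^2\le1/L$ by~(\ref{eq:etaJ}). Reweight our run by the density
\[
\Lambda=\exp\Big(-\sum_tu_t\xi_t-\frac12\sum_tu_t^2\Big).
\]
This shifts each $\xi_t$ by $-u_t$, and so produces the law of a run on $\nu'$. Thus $\E[\Lambda\sum_t\Delta_{\ba_t}]\le\overline R_n(\pi,\mu)$. Each $u_t$ is determined before $\xi_t$ is drawn, so the Chernoff bound gives $\Pr(\sum_tu_t\xi_t>2)\le e^{-2L}$. Outside this event $\Lambda\ge e^{-5/2}\ge1/13$. Hence $\E\sum_t\Delta_{\ba_t}\le13\overline R_n(\pi,\mu)+ne^{-2L}\le\Gamma$.
\end{proof}

The second lemma controls the trial run whether or not the baselines agree. Let its arms be $\ba_1,\dots,\ba_\tau$, let $d_t=\mu_{\ba_t}-\mu_\bb$, and define
\[
F=\sum_{t\le\tau}|d_t|\,\one\{|d_t|>\Delta_\bb/2\}.
\]

\begin{lemma}\label{lem:trial}
We have $\E F\le2^r\kappa$, and
\begin{equation}\label{eq:sandwich}
\tfrac12\tau\Delta_\bb-F\le\sum_{t\le\tau}\Delta_{\ba_t}\le\tfrac32n\Delta_\bb+F .
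\end{equation}
\end{lemma}

\begin{proof}
Since $\Delta_{\ba_t}=\Delta_\bb-d_t$ and $\sum_{t\le\tau}|d_t|\le\tau\Delta_\bb/2+F$, we get~(\ref{eq:sandwich}).

Let $h_t$ be the probability that step $t$ produces a nonzero $Q_j$, given the past and $\ba_t$. At most one step does so, hence $\E\sum_{t\le\tau}h_t\le1$. Suppose $|d_t|>\eta_J$, and let $j$ be least with $\eta_j<|d_t|$. Then $|d_t|\le2^{-j}$, because either $j=0$ or $|d_t|\le\eta_{j-1}\le2^{-j}$. If $D\ge j$, then~(\ref{eq:compare}) forces $Q_j\ne0$. So $h_t\ge2^{-jq}\ge|d_t|^r$. If instead $|d_t|\le\eta_J$, then $|d_t|^r\le1/n$ by~(\ref{eq:etaJ}). Together these give
\[
\E\sum_{t\le\tau}|d_t|^r\le2 .
\]
H\"older's inequality now yields $\E F\le2n^{1-1/r}$. Moreover, every nonzero term of $F$ has $|d_t|\ge\Delta_{\min}/2$: either $\Delta_\bb\ge\Delta_{\min}$, or $\Delta_\bb=0$ and $|d_t|$ is itself a positive gap. Hence also $\E F\le2(2/\Delta_{\min})^{r-1}$.
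\end{proof}

\begin{theorem}\label{thm:upper}
Let $\pi$ be any single-agent algorithm and let $N=\lceil T^{1/(1+\omega)}\rceil$. On every instance of Problem~C that satisfies~(\ref{eq:moment}), \texttt{mSIM}$(\pi)$ has regret
\begin{equation}\label{eq:upper}
R_T\le CL^{r+5}N^\omega\big(\overline R_N(\pi,\mu)+\kappa\big).
\end{equation}
In particular, for $\varepsilon\le1$,
\begin{equation}\label{eq:heavy}
R_T\le CL^{6+\frac1\varepsilon}\Big(\overline R_T(\pi,\mu)+\min\big\{T^{\frac1{1+\varepsilon}},\Delta_{\min}^{-1/\varepsilon}\big\}\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step~1: Failures.} An epoch has one baseline block, at most one direct call to \texttt{Round}, and at most $2n(J+1)$ calls to \texttt{Compare}. The epoch sizes sum to at most $2T$. The probability of any repair is thus at most
\[
4T(L+2)(2L+6)2^{-L}\le T2^{-L/2}\le1/T .
\]
In the repaired process, charge each of these calls $5(\Delta_\ba+\Delta_\bb)$ times its length. Charge each baseline block $\Delta_\bb$ times its length, and charge the final phase $T\Delta_\bb$. If no repair occurs, the real sum of gaps is at most the total charge. So $R_T$ is at most the expected total charge plus $1$.

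\emph{Step~2: The incumbents are good.} Condition on the start of an epoch, and let $\bb'$ be the next incumbent. The trial baselines differ only if an interval of length $1/50$, shifted by $U$, contains a half-integer. This has probability $1/50$.

If the baselines agree and no main run follows, then $\tau=n$ and $\bb'=\bb$. In that case~(\ref{eq:sandwich}) gives $n\Delta_{\bb'}\le2\sum_{t\le\tau}\Delta_{\ba_t}+2F$. A trial run with agreeing baselines is an initial segment of a run covered by Lemma~\ref{lem:faithful}. This case therefore contributes at most $2\Gamma+2\E F$ to $\E[n\Delta_{\bb'}]$. If a main run takes place, $\bb'$ is a uniformly chosen arm of it, and Lemma~\ref{lem:faithful} bounds the contribution by $\Gamma$. Adding the three cases and using Lemma~\ref{lem:trial},
\[
\E[2n\Delta_{\bb'}]\le\tfrac1{25}\,n\Delta_\bb+6\Gamma+2^{r+2}\kappa .
\]
The next epoch has size $2n$, and initially $n\Delta_\bb\le1$. By induction,
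\begin{equation}\label{eq:incumbent}
\E[n\Delta_\bb]\le C(\Gamma+\kappa)
\end{equation}
in every epoch. The final incumbent satisfies the same bound with $n=2^{\lfloor\log_2N\rfloor+1}>N$.

\emph{Step~3: The charge of an epoch.} Since $\eta_0^{-r}\le CL^r$ and $2^J\le2(nL)^{1/r}$, the expected length of a step is at most
\[
\sum_{j=0}^J2^{-jq}\,CL^2\eta_j^{-r}\le CL^{r+3}2^{J(r-q)}\le CL^{r+4}n^\omega .
\]
The depth is drawn after the arm $\ba$ is determined. So the conditional expected charge of a step is at most $CL^{r+4}n^\omega(\Delta_\ba+\Delta_\bb)$. The direct call to \texttt{Round} is charged no more than the call to \texttt{Compare} that triggered it. The baseline block has length at most $CL^{r+2}n$.

Sum over the trial run using Lemma~\ref{lem:trial}, and over the main run using Lemma~\ref{lem:faithful}. The expected charge of the epoch is at most $CL^{r+4}n^\omega(\E[n\Delta_\bb]+\Gamma+\kappa)$.

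\emph{Step~4: Summing.} There are at most $L$ epochs, so by~(\ref{eq:incumbent}) their expected charges total at most $CL^{r+5}N^\omega(\Gamma+\kappa)$. The final phase adds at most $C(T/N)(\Gamma+\kappa)$, and $T/N\le N^\omega$. This proves~(\ref{eq:upper}). For $\varepsilon\le1$ we have $\omega=0$, $N=T$ and $r=1+1/\varepsilon$, which gives~(\ref{eq:heavy}).
\end{proof}

Up to logarithms, the two entries of the minimum in~(\ref{eq:heavy}) are the worst-case and gap-dependent regrets of a two-armed heavy-tailed bandit~\cite{bubeck}. The protocol uses the reward structure only through $\pi$, and each player executes at most $4N$ steps of $\pi$.

\begin{remark}\label{rem:seed}
The shared seed is necessary, even without noise. Take two players with $K=2T^3$ actions each. For an unknown set $S$ of at most $2T^2$ actions, the reward is $1$ at $(a,a)$ for $a\notin S$, and $0$ elsewhere. A single agent that plays a uniformly random diagonal arm has regret at most $1$.

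Now let the players have only independent private randomness. Let $P^i_t$ be the law of player $i$'s action in round $t$ when all its rewards are $0$. Let $S$ contain every $a$ with $P^1_t(a)\ge1/(2T)$ for some $t\le T$, so that $|S|\le2T^2$. The chance of ever receiving reward $1$ is at most $\sum_t\sum_{a\notin S}P^1_t(a)P^2_t(a)\le1/2$. The regret is therefore at least $T/2$.
\end{remark}

\section{Lower Bound: Light Tails, Two Players}\label{sec:lower}

For $p>2$ we show that the factor $N^\omega$ is unavoidable. Throughout this section $\omega=1-q/2>0$, we fix $\beta\in[\frac12,1)$, and constants may depend on $p$ and $\beta$.

The instance hides a sign vector $x$, and rewards any vector that is weakly correlated with it. As in~\cite{glss,bendavid}, one noisy look at each coordinate produces such a vector. Here, however, two players must name the \emph{same} vector, and their observations are nearly independent.

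Let $k$ range over the powers of two above a sufficiently large constant $k_0$. Define
\begin{gather*}
\delta_k=\frac{\log k}{\sqrt k},\qquad g_k=2k^{\beta-1}\log k,\\
B_k=\lceil\delta_k^{1-q}\log k\rceil,\\
\mathcal Y_k=\{y\in\mathbb Z^k:\ \|y\|_\infty\le B_k,\ \|y\|_2^2\le8k\}.
\end{gather*}
Then $2\delta_k\le g_k\le1/2$. Player~2 chooses a vector in $\bigcup_k\mathcal Y_k$. Player~1 chooses either such a vector or a \emph{probe} $(k,j)$ with $1\le j\le k$.

For each $k$ and $x\in\{-1,1\}^k$, the class $\mathcal F_\beta$ contains the following mean function.
\begin{itemize}
\item If player~1 plays the probe $(k,j)$, the mean is $\frac12+\delta_kx_j$.
\item If both players play the same $y\in\mathcal Y_k$ and $\langle x,y\rangle\ge\delta_kk/2$, the mean is $\frac12+g_k$. We call such a joint arm a \emph{key}.
\item Every other joint arm has mean $\frac12$.
\end{itemize}
The arm $(x,x)$ is a key. Every arm that is not a key has gap between $g_k/2$ and $2g_k$.

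\begin{theorem}\label{thm:lower}
For every $p\in(2,\infty]$ and $\beta\in[\frac12,1)$,
\begin{align*}
R^{\rm A}_T(\mathcal F_\beta)&=O\big(T^\beta\log^3T\big),\\
R^{\rm C}_T(\mathcal F_\beta)&=\Omega\big(T^{\frac{\beta+\omega}{1+\omega}}/\log T\big).
\end{align*}
The lower bound holds for Bernoulli rewards and allows unlimited shared randomness.
\end{theorem}

\begin{proof}
We drop the subscript $k$ from $\delta$ and $B$.

\emph{Step~1: A single agent finds a key.} At the true scale $k$, pull each probe once. Let $V_j$ be the reward of probe $j$ minus $\frac12$. Clip $V_j$ to $[-B,B]$, and round it randomly, without bias, to a neighboring integer $y_j$.

For finite $p$, clipping changes the mean by at most $2^pB^{1-p}\le2^p\delta(\log k)^{1-p}$. For $p=\infty$, Cauchy--Schwarz bounds the change by $3e^{-(B-1)^2/4}$, where $B\ge\log k$. Both bounds are at most $\delta/4$ for $k\ge k_0$. So the $y_j$ are independent, with $x_j\E y_j\ge3\delta/4$ and $\E y_j^2\le1+\delta^2+\frac14\le2$. The Markov and Chebyshev inequalities give
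\begin{gather*}
\Pr(\|y\|_2^2>8k)\le\tfrac14,\\
\Pr(\langle x,y\rangle<\delta k/2)\le32/(\delta^2k)\le\tfrac14 .
\end{gather*}
Thus $(y,y)$ is a key with probability at least $1/2$.

\emph{Step~2: Single-agent regret.} The agent goes through the scales $k'$ in increasing order, and makes $\lceil\log_2T\rceil$ such attempts at each. Whenever $y\in\mathcal Y_{k'}$, it plays $(y,y)$ for one $(g_{k'}/4)$-block, which takes $O(k'\log T)$ rounds. It commits to that arm if the block average exceeds $\frac12+g_{k'}/2$.

By Lemma~\ref{lem:block} and Step~1, except with probability $2/T$ the agent commits to no arm other than a key, and spends $O(k\log^2T)$ rounds uncommitted. Its regret is therefore $O(1+g_k\min\{T,k\log^2T\})$. For $k\le T$ this is $O(T^\beta\log^3T)$. For $k>T$ the same bound holds, because $k^{\beta-1}\log k$ is eventually decreasing.

\emph{Step~3: A null environment for the team.} Fix $k$, draw $x$ uniformly, and let all rewards be Bernoulli, so that~(\ref{eq:moment}) holds. Condition on all shared and private randomness, which makes both players deterministic. Put
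\begin{equation}\label{eq:Tk}
\begin{split}
T_k&=\Big\lfloor\frac k{60\delta B}\Big\rfloor=\Theta\big(k^{1+\omega}(\log k)^{q-3}\big),\\
V&=\delta^2T_k=\Omega(k^\omega).
\end{split}
\end{equation}
In the \emph{null environment}, keys have mean $\frac12$ and all other means are unchanged. The two environments can be coupled until the first key is played. It therefore suffices to bound the null probability of playing a key within $T_k$ rounds. In the null environment, player~2's actions affect no rewards. Fix a round $t\le T_k$.

\emph{Step~4: Agreement is confined to a short list.} Let $w_t(y)$ be the fraction of reward strings in $\{0,1\}^{t-1}$ after which player~2 plays $y$. Define
\[
\mathcal L_t=\{y\in\mathcal Y_k:w_t(y)\ge e^{-6V}\}.
\]
This list is deterministic and has at most $e^{6V}$ elements.

Condition on $x$ and on all of player~1's rewards. Player~2's rewards are then independent, with means in $[\frac12-\delta,\frac12+\delta]$. Under the uniform law on strings, their density has second moment at most $(1+4\delta^2)^{T_k}\le e^{4V}$. By Cauchy--Schwarz, player~2 plays a given $y$ with conditional probability at most $e^{2V}\sqrt{w_t(y)}$. The conditioning fixes player~1's action. So the probability that both play the same $y\in\mathcal Y_k\setminus\mathcal L_t$ in round $t$ is at most $e^{-V}$.

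\emph{Step~5: Player~1 cannot pick a key from the list.} Given player~1's first $u$ rewards, the likelihood factorizes over the coordinates of $x$, so these remain independent. Let $\bar x(u)$ be their posterior mean vector. It is a martingale with $\bar x(0)=0$, and it changes only when a probe $(k,j)$ is played. If the outcome of that probe is encoded as $\sigma=\pm1$, then coordinate $j$ alone changes, by
\[
\frac{2\delta\sigma(1-\bar x_j^2)}{1+2\delta\sigma\bar x_j}.
\]
Since $\delta\le1/4$, this is at most $4\delta$ in absolute value. For fixed $y\in\mathcal Y_k$, the martingale $\langle\bar x(u),y\rangle$ thus has increments at most $4\delta B$. Azuma's inequality gives
\[
\Pr\big(\langle\bar x(t-1),y\rangle\ge15BV\big)\le e^{-225V/32}\le e^{-7V}.
\]
By~(\ref{eq:Tk}), $15BV\le\delta k/4$. So, except with probability $e^{-V}$, every $y\in\mathcal L_t$ has $\langle\bar x(t-1),y\rangle<\delta k/4$.

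Suppose player~1 plays $y\in\mathcal Y_k$ in round $t$. This $y$ is determined by its history. Hoeffding's inequality under the posterior, with $\|y\|_2^2\le8k$, shows that $\langle x-\bar x(t-1),y\rangle\ge\delta k/4$ has conditional probability at most
\[
e^{-\delta^2k/256}=e^{-(\log k)^2/256}.
\]
Outside these two events, player~1 does not play any $y\in\mathcal L_t$ with $\langle x,y\rangle\ge\delta k/2$ in round $t$.

\emph{Step~6: Summing.} By Steps~4 and~5, a key is played within $T_k$ rounds with probability at most
\[
T_k\big(2e^{-V}+e^{-(\log k)^2/256}\big).
\]
Since $\omega>0$, (\ref{eq:Tk}) makes this at most $1/2$ for $k\ge k_0$. The bound survives averaging over the players' randomness. So for some $x$, the regret at any horizon $T\ge T_k$ is at least
\[
T_kg_k/4=\Omega\big(k^{\beta+\omega}(\log k)^{q-2}\big).
\]
For large $T$, take the largest scale $k$ with $k^{1+\omega}\le T$. Then $T_k\le T$ and $k=\Theta(T^{1/(1+\omega)})$. Since $q\ge1$, the bound follows.
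\end{proof}

\section{Consequences}\label{sec:consequences}

\subsection{The phase transition}

Below, $\Ot$ hides polylogarithmic factors.

\begin{corollary}\label{cor:transition}
(i) If $\varepsilon\le1$, then every class $\mathcal F$ satisfies
\[
\frac{R^{\rm A}_T}M\le R^{\rm B}_T\le R^{\rm C}_T\le CL^{6+\frac1\varepsilon}\big(R^{\rm A}_T+T^{\frac1{1+\varepsilon}}\big).
\]
(ii) If $1<\varepsilon\le\infty$ and $\frac12\le\beta<1$, then every class with $R^{\rm A}_T=\Ot(T^\beta)$ at all horizons has $R^{\rm C}_T=\Ot(T^{(\beta+\omega)/(1+\omega)})$. This exponent exceeds $\beta$ and is attained by $\mathcal F_\beta$.
\end{corollary}

\begin{proof}
A single agent can simulate Problem~B by pulling each joint arm $M$ times, so $R^{\rm A}_T\le MR^{\rm B}_T$. Players can ignore observed actions, so $R^{\rm B}_T\le R^{\rm C}_T$. For the upper bounds, apply Theorem~\ref{thm:upper} to an algorithm whose worst-case regret at horizon $N$ is at most $R^{\rm A}_N+1$. In (ii) we have $\kappa\le\sqrt N\le N^\beta$, so the bound is $\Ot(N^{\beta+\omega})$. Theorem~\ref{thm:lower} gives the last claim.
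\end{proof}

\subsection{Standard reward structures}

For $\varepsilon\le1$, inserting published single-agent bounds into~(\ref{eq:heavy}) gives the following guarantees in Problem~C.

\emph{Finite arm sets.} Robust UCB with the median-of-means estimator~\cite{bubeck} has regret $O(\log T\sum_{\ba:\Delta_\ba>0}\Delta_\ba^{-1/\varepsilon})$, and worst-case regret $\Ot(|\mathcal A|^{\varepsilon/(1+\varepsilon)}T^{1/(1+\varepsilon)})$. One team protocol achieves both bounds up to polylogarithmic factors. In particular, its dependence on the gaps is polynomial.

\emph{Linear and factored rewards.} Let $\mu_\ba=\langle\psi(\ba),\theta\rangle$, with known features $\psi(\ba)\in\mathbb R^{d}$ and $\|\theta\|_2\le1$. The algorithm of~\cite{tajdini} has regret $\Ot(d^{(1+3\varepsilon)/(2+2\varepsilon)}T^{1/(1+\varepsilon)})$, and therefore so does the team. A sum of $E$ bounded local terms, each depending on a known set of at most $w$ players with $K$ actions each, is linear with $d\le EK^w$. For such rewards the factor $K^M$ disappears.

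\emph{Light tails.} Sub-Gaussian noise also satisfies~(\ref{eq:moment}) with $\varepsilon=1$. Hence any class with single-agent regret $\Ot(\sqrt T)$ under bounded variance has team regret $\Ot(\sqrt T)$ under sub-Gaussian noise. A loss like that of Theorem~\ref{thm:lower} can occur only in classes where the single-agent rate itself relies on more than two moments.

\section{Conclusion}

We determined the worst-case price of hidden actions and private rewards in stochastic bandits, up to logarithmic factors, for polynomial rates at or above the two-armed rate. If at most two moments are assumed, a team can run any single-agent algorithm with overhead $\mathrm{polylog}(MT)$. If more are assumed, a rate $T^\beta$ can become $T^{(\beta+\omega)/(1+\omega)}$, and no worse.

Three limitations remain. First, our logarithmic factors are not sharp, so the results do not decide between $\log T$ and $\log^2T$ on a fixed finite instance. Second, the protocol assumes bounded means and known tail parameters; not knowing the tails has a price even for one agent~\cite{genalti}. Third, the hard class uses exponentially many actions per player at each scale. We do not know whether a polynomial separation is possible when the number of joint arms is polynomial in $T$.

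\end{document}
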